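\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lin}{\mathrm{lin}}

\title{A Forward-Pass Proof for Bayesian Deep Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Lakshminarayanan and Teh showed that a wide neural network (NN), offset by a random Jacobian-vector product, trains to a sample from the Gaussian process (GP) posterior whose prior kernel is the Neural Tangent Kernel (NTK). They also showed that ensembles of such NNs have larger predictive covariance than standard deep ensembles. Their proof uses two limit theorems for wide NNs, characteristic functions, and a generalised Schur complement identity. We give a simpler proof. The offset can be computed in the forward pass, where it is conditionally Gaussian at every layer, so its limit follows from one induction with Chebyshev's inequality. Neither limit theorem is assumed, and both come out as consequences. The covariance comparison then reduces to two uses of the fact that covariances of uncorrelated vectors add.
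\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f(x,\theta)\in\R^C$ be an NN with input $x\in\R^d$ and parameters $\theta$, to be fitted by least squares to training inputs $\X$ and targets $\Y$. A \emph{deep ensemble} \cite{lakshminarayanan} repeats the fit from independent initialisations $\theta_0$, and reads its uncertainty at test inputs $\X'$ from the spread of the predictions. At infinite width these predictions are Gaussian, but in general they do not follow a GP posterior \cite{lee2019}. The reason is that two kernels are involved. The initial function $f_0=f(\cdot,\theta_0)$ has the \emph{NNGP kernel} $\K$ as its covariance, while training is driven by the NTK $\Theta$.

He, Lakshminarayanan and Teh \cite{he} removed this mismatch by adding a fixed random function $\delta$ to each network. Their main result has three parts, whose numbering we keep. The modified network starts as a sample from $\GP(0,\Theta)$ (Proposition~\ref{prop:init}). It ends as a sample from the corresponding posterior (Corollary~\ref{cor:post}). Its predictive covariance dominates that of a standard ensemble, which in turn dominates that of the NNGP posterior (Proposition~\ref{prop:cov}).

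Their proof of the first part rests on the GP limit of $f_0$ \cite{lee2018,matthews} and on layerwise convergence of the empirical NTK. The latter carries most of the difficulty. When all widths grow together, the usual proofs must control the dependence between a weight matrix in the forward pass and its transpose in the backward pass \cite{yang2019,yang2020,arora}. Their proof of the third part goes through a generalised Schur complement of $\Theta-\K$. Among later works, Zanger et al.\ \cite{zanger} adapt the construction to random network distillation, starting from the same two limit theorems. Calvo-Ord\'o\~nez et al.\ justify the linearisation of regularised training \cite{calvo2025}, and compare the posterior covariances of two last-layer models \cite{calvo2026}. We know of no simpler proof of the full result than the original one.

In this work we prove all three parts from the definition of the network. The main observation is that $\delta$ is a directional derivative, so it can be evaluated without a backward pass. The elementary layer-by-layer argument for the GP limit of $f_0$ then handles $f_0$ and $\delta$ together.

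The tools themselves are known. Conditioning on one layer and averaging over its neurons is the method of Lee et al.\ \cite{lee2018}, and our induction is closest to the version of Hanin \cite{hanin}. Forward recursions for the whole matrix-valued NTK appear in \cite{jacot,roberts}, whereas we propagate a single random tangent vector. Kim and Yang \cite{kim} obtain a joint GP limit for an NN and its \emph{input} derivatives using tensor programs. Writing a posterior sample as the posterior mean plus a simulated prediction error is known as Matheron's rule, see also \cite{hoffman}. Our covariance comparison follows the classical reasoning for a Kalman filter designed with too large a prior covariance \cite{nishimura}.

\section{NTK Background}\label{sec:background}
We need only definitions from the NTK literature. As in \cite[Appendix A]{he}, the network is a multilayer perceptron (MLP) in NTK parameterisation, with widths $n_0=d,n_1,\dots,n_L,n_{L+1}=C$:
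\begin{equation}\label{eq:mlp}
a^0=x,\qquad h^l=\frac{\sigma_W}{\sqrt{n_{l-1}}}W^la^{l-1}+\sigma_bb^l,\qquad a^l=\phi(h^l),\qquad f(x,\theta)=h^{L+1}.
\end{equation}
Here $\sigma_W>0$, $\sigma_b\ge0$, and the entries of $\theta=(W^l,b^l)_{l\le L+1}$ are initialised i.i.d.\ $\N(0,1)$. The activation $\phi$ is continuous, and is $C^1$ away from a discrete set of break points, with $\phi'$ polynomially bounded. This includes ReLU. Derivatives of $f$ are computed by the chain rule, with fixed values for $\phi'$ at the break points. Appendix~\ref{app:other} covers other architectures and the standard parameterisation.

The \emph{infinite width limit} is $\min(n_1,\dots,n_L)\to\infty$, at arbitrary relative rates. As in \cite{he}, convergence of random functions refers to their finite-dimensional marginals. A function evaluated on a set of inputs is stacked into a vector, and $k_{\X'\X}$ stands for the matrix $k(\X',\X)$.

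The limiting kernels are defined by the recursion of Jacot et al.\ \cite{jacot}. Put $\K^1(x,x')=\sigma_W^2x^\top x'/d+\sigma_b^2$ and $\Delta^1=0$, and for $h\sim\GP(0,\K^l)$ put
\begin{equation}\label{eq:kernels}
\begin{aligned}
\K^{l+1}(x,x')&=\sigma_W^2\,\E[\phi(h(x))\phi(h(x'))]+\sigma_b^2,\\
\Delta^{l+1}(x,x')&=\sigma_W^2\,\E[\phi'(h(x))\phi'(h(x'))]\,(\K^l+\Delta^l)(x,x').
\end{aligned}
\end{equation}
The NNGP kernel is $\K=\K^{L+1}I_C$, the hidden-layer part of the NTK is $\Theta^{\le L}=\Delta^{L+1}I_C$, and the NTK is $\Theta=\K+\Theta^{\le L}$. The \emph{empirical NTK} is $\hat\Theta(x,x')=\nabla_\theta f(x,\theta_0)\nabla_\theta f(x',\theta_0)^\top$.

Finally, we recall the construction of \cite{he}. Let $\tilde\theta=(\tilde W^l,\tilde b^l)_{l\le L+1}$ be an independent copy of $\theta_0$, and let $\theta^*$ be $\tilde\theta$ with layer $L+1$ replaced by zeros. The modified network is
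\begin{equation}\label{eq:delta}
\tilde f(x,\theta)=f(x,\theta)+\delta(x),\qquad \delta(x)=\nabla_\theta f(x,\theta_0)\,\theta^*,
\end{equation}
and $\delta$ stays fixed during training. We write $\tilde f_t=\tilde f(\cdot,\theta_t)$.

\section{Proposed argument for posterior sampling at infinite width}\label{sec:main}
Differentiate \eqref{eq:mlp} at $\theta_0$ in the direction $\tilde\theta$. The derivative of $h^l$ is $\tilde h^l+\delta^l$, where $\tilde h^l$ comes from the parameters of layer $l$ and $\delta^l$ from those of the earlier layers. Thus $\delta^1=0$ and, with $\odot$ the entrywise product,
\begin{equation}\label{eq:forward}
\tilde h^l=\frac{\sigma_W}{\sqrt{n_{l-1}}}\tilde W^la^{l-1}+\sigma_b\tilde b^l,
\qquad
\delta^{l+1}=\frac{\sigma_W}{\sqrt{n_l}}W^{l+1}\big[\phi'(h^l)\odot(\tilde h^l+\delta^l)\big].
\end{equation}
At the output layer,
\begin{equation}\label{eq:outputs}
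f_0=h^{L+1},\qquad \delta=\delta^{L+1},\qquad \nabla_\theta f(\cdot,\theta_0)\,\tilde\theta=\tilde h^{L+1}+\delta^{L+1}.
\end{equation}
Every weight matrix in \eqref{eq:mlp} and \eqref{eq:forward} multiplies vectors that are independent of it. So, given the earlier layers, the triple $(h^l,\tilde h^l,\delta^l)$ is exactly Gaussian and i.i.d.\ across neurons. Its covariance is an average over the neurons of the previous layer. Applying Chebyshev's inequality to that average, as we do in Appendix~\ref{app:init}, gives the first part of the result.

\begin{prop}\label{prop:init}
At infinite width, $(f_0,\delta)$ converges in distribution to a pair of independent processes with laws $\GP(0,\K)$ and $\GP(0,\Theta^{\le L})$. In particular, $\tilde f_0\dto\GP(0,\Theta)$.
\end{prop}

The same induction shows that the last function in \eqref{eq:outputs} tends to $\GP(0,\Theta)$. Given $\theta_0$, this function has law $\GP(0,\hat\Theta)$. A mixture of centred Gaussians can have a Gaussian limit only if the random variance concentrates, so NTK convergence follows (Appendix~\ref{app:ntk}).

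\begin{lemma}\label{lem:ntk}
At infinite width, $\hat\Theta(x,x')\pto\Theta(x,x')$ for all $x,x'$.
\end{lemma}

\subsection{Training with or without observation noise}\label{sec:training}
We treat all noise levels $\sigma\ge0$ together. Let $\xi\sim\N(0,I)$ be independent of everything else, and let $\Y'=\Y-\sigma\xi$ be the perturbed targets. Following \cite{he,osband}, training is gradient flow from $\theta_0$ on
\begin{equation}\label{eq:loss}
\tfrac12\norm{\tilde f(\X,\theta)-\Y'}^2+\tfrac{\sigma^2}{2}\norm{\theta-\theta_0}^2 .
\end{equation}
For a kernel $k$, put $A_k=k_{\X'\X}(k_{\X\X}+\sigma^2I)^{+}$, where $+$ denotes the Moore--Penrose inverse. He et al.\ compute predictions from the linearised network $\tilde f^{\lin}=\tilde f_0+\nabla_\theta f(\cdot,\theta_0)(\theta-\theta_0)$. For this network \eqref{eq:loss} is ridge regression, and the flow converges to the minimiser nearest to $\theta_0$. Hence
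\begin{equation}\label{eq:trained}
\tilde f^{\lin}_\infty(\X')=\tilde f_0(\X')+A_{\hat\Theta}\big(\Y'-\tilde f_0(\X)\big).
\end{equation}

The random part of \eqref{eq:trained} is a prediction error. To make this explicit, take $g\sim\GP(0,k)$ independent of $\xi$, and predict $g(\X')$ by applying a matrix $A$ to the noisy observations $y=g(\X)+\sigma\xi$. The error and its covariance are
\begin{equation}\label{eq:error}
\begin{aligned}
e(g,A)&=g(\X')-Ay,\\
\Sigma(k,A)&=k_{\X'\X'}-Ak_{\X\X'}-k_{\X'\X}A^\top+A(k_{\X\X}+\sigma^2I)A^\top .
\end{aligned}
\end{equation}
The choice $A=A_k$ makes the error uncorrelated with the observations:\footnote{This also holds when $M=\Cov(y)$ is singular. Indeed $y=MM^+y$ almost surely, so $k_{\X'\X}=\Cov(g(\X'),y)=k_{\X'\X}M^+M$.}
\begin{equation}\label{eq:orth}
\Cov\big(e(g,A_k),y\big)=k_{\X'\X}-A_k(k_{\X\X}+\sigma^2I)=0 .
\end{equation}
Consequently $\Sigma(k,A_k)=k_{\X'\X'}-A_kk_{\X\X'}$, which is the GP posterior covariance.

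Now suppose that $\Theta_{\X\X}+\sigma^2I$ is invertible, so that $A_{\hat\Theta}\pto A_\Theta$ by Lemma~\ref{lem:ntk}. By Proposition~\ref{prop:init} and Slutsky's theorem, \eqref{eq:trained} converges in distribution to $A_\Theta\Y+e(g,A_\Theta)$ with $g\sim\GP(0,\Theta)$. This proves the second part.

\begin{corollary}\label{cor:post}
If $\Theta_{\X\X}+\sigma^2I$ is invertible, then at infinite width
\[
\tilde f^{\lin}_\infty(\X')\dto\N\big(A_\Theta\Y,\ \Theta_{\X'\X'}-A_\Theta\Theta_{\X\X'}\big).
\]
This is the posterior for the prior $\GP(0,\Theta)$ and noise variance $\sigma^2$, called the NTKGP posterior.
\end{corollary}

To identify the trained network with its linearisation, He et al.\ appeal to Lee et al.\ \cite{lee2019}, who assume equal widths and a bounded Lipschitz $\phi'$. For completeness, Appendix~\ref{app:lazy} proves this step for $\tilde f$ under the same assumptions, so Corollary~\ref{cor:post} holds for $\tilde f_\infty$ itself. That appendix also treats singular $\Theta_{\X\X}$.

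\subsection{Comparison of predictive covariances}
If $\delta$ is omitted, the only change above is that $g\sim\GP(0,\K)$. This gives a standard deep ensemble (DE) when $\sigma=0$, and a randomised prior (RP) ensemble when $\sigma>0$. Table~\ref{tab:laws} records the limits alongside the NNGP posterior.

\begin{table}[h]
\centering
\caption{Predictive distributions at infinite width. Expanding the last column by \eqref{eq:error} gives the formulas in \cite[Table 1]{he}.}\label{tab:laws}
\medskip
\begin{tabular}{@{}lcl@{}}
\toprule
Method & Mean & Covariance\\
\midrule
NTKGP & $A_\Theta\Y$ & $\Sigma_{\rm NTKGP}=\Sigma(\Theta,A_\Theta)$\\
DE ($\sigma=0$), RP ($\sigma>0$) & $A_\Theta\Y$ & $\Sigma_{\rm DE/RP}=\Sigma(\K,A_\Theta)$\\
NNGP & $A_\K\Y$ & $\Sigma_{\rm NNGP}=\Sigma(\K,A_\K)$\\
\bottomrule
\end{tabular}
\end{table}

Consecutive rows differ in just one argument of $\Sigma$. From the first row to the second, the predictor is unchanged and the signal loses an independent component. From the second to the third, the signal is unchanged and the predictor becomes the optimal one. Each step reduces the error, which is the third part of the result (Appendix~\ref{app:cov}).

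\begin{prop}\label{prop:cov}
For every $\sigma\ge0$ and all finite $\X,\X'$, we have $\Sigma_{\rm NTKGP}\succeq\Sigma_{\rm DE/RP}\succeq\Sigma_{\rm NNGP}$ in the positive semidefinite order. No invertibility is assumed.
\end{prop}

\section{Discussion}
We have reproved the main result of \cite{he} with two simplifications. At initialisation, one forward induction replaces the NNGP limit theorem, the NTK limit theorem and the characteristic function argument that joins them. Proposition~\ref{prop:init} is in fact equivalent to the two limit statements from which it was originally deduced (Appendix~\ref{app:other}), so the induction does the work that was previously cited. After training, the gap $\Sigma_{\rm NTKGP}-\Sigma_{\rm DE/RP}$ is the covariance of the limit of $\delta(\X')-A_\Theta\delta(\X)$, the part of the offset that training does not cancel. It is therefore positive semidefinite, and there is no need to invert $\Theta^{\le L}$ or form its Schur complement.

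The argument has limitations. For architectures other than MLPs we take the existence of the kernel limits as given, as \cite{he} does. For ReLU our statements about training concern the linearised network. Lemma~\ref{lem:ntk} gives convergence in probability, which suffices here but is weaker than the almost sure convergence of \cite{yang2020}.

The induction relies on each layer having fresh weights. It would be interesting to find an equally short argument for recurrent networks, where weights are shared across depth.

\begin{thebibliography}{99}\small
\bibitem{lakshminarayanan} B. Lakshminarayanan, A. Pritzel and C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. \emph{NeurIPS}, 2017.
\bibitem{lee2019} J. Lee, L. Xiao, S. S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein and J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
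\bibitem{he} B. He, B. Lakshminarayanan and Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. \emph{NeurIPS}, 2020. arXiv:2007.05864.
\bibitem{lee2018} J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.
\bibitem{matthews} A. G. de G. Matthews, M. Rowland, J. Hron, R. E. Turner and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. \emph{ICLR}, 2018.
\bibitem{yang2019} G. Yang. Scaling limits of wide neural networks with weight sharing: Gaussian process behavior, gradient independence, and neural tangent kernel derivation. arXiv:1902.04760, 2019.
\bibitem{yang2020} G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
\bibitem{arora} S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.
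\bibitem{zanger} M. A. Zanger, Y. Wu, P. R. Van der Vaart, W. B\"ohmer and M. T. J. Spaan. On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964, 2026.
\bibitem{calvo2025} S. Calvo-Ord\'o\~nez, J. Plenk, R. Bergna, \'A. Cartea, J. M. Hern\'andez-Lobato, K. Palla and K. Ciosek. A Gaussian process view on observation noise and initialization in wide neural networks. \emph{AISTATS}, 2026. arXiv:2502.01556.
\bibitem{calvo2026} S. Calvo-Ord\'o\~nez, J. Plenk, R. Bergna, \'A. Cartea, Y. Gal, J. M. Hern\'andez-Lobato and K. Ciosek. Richer Bayesian last layers with subsampled NTK features. arXiv:2602.01279, 2026.
\bibitem{hanin} B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. arXiv:2107.01562, 2021.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
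\bibitem{roberts} D. A. Roberts, S. Yaida and B. Hanin. The principles of deep learning theory. arXiv:2106.10165, 2021.
\bibitem{kim} T. Kim and H. Yang. An infinite-width analysis on the Jacobian-regularised training of a neural network. arXiv:2312.03386, 2023.
\bibitem{hoffman} Y. Hoffman and E. Ribak. Constrained realizations of Gaussian fields: A simple algorithm. \emph{The Astrophysical Journal}, 380:L5--L8, 1991.
\bibitem{nishimura} T. Nishimura. Modeling errors in Kalman filters. Technical Report 32-1319, Jet Propulsion Laboratory, 1970.
\bibitem{osband} I. Osband, J. Aslanides and A. Cassirer. Randomized prior functions for deep reinforcement learning. \emph{NeurIPS}, 2018.
\bibitem{liu} C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. \emph{NeurIPS}, 2020.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
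\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:init}}\label{app:init}
\begin{proof}
Fix $m$ inputs, and let $z^l_i=(h^l_i,\tilde h^l_i,\delta^l_i)\in\R^{3m}$ collect the values of neuron $i$ of layer $l$ on them. Condition on the layers before $l$ in both $\theta_0$ and $\tilde\theta$. By \eqref{eq:mlp} and \eqref{eq:forward}, $z^l_i$ is then a linear function of the $i$th rows of $W^l,b^l,\tilde W^l,\tilde b^l$, and the function does not depend on $i$. So the $z^l_i$ are conditionally i.i.d.\ $\N(0,S^l)$ for a random matrix $S^l$. We claim that
\begin{equation}\label{eq:claim}
S^l\pto\bar S^l:=\operatorname{diag}(\K^l,\K^l,\Delta^l).
\end{equation}

For $l=1$ the two sides are equal. Assume \eqref{eq:claim} for some $l\le L$. Put $a_j=\phi(h^l_j)$ and $v_j=\phi'(h^l_j)\odot(\tilde h^l_j+\delta^l_j)$, both in $\R^m$, and let $\langle\cdot\rangle$ denote the average over $j\le n_l$. From \eqref{eq:mlp} and \eqref{eq:forward},
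\[
S^{l+1}=\begin{pmatrix}P&0&Q\\0&P&0\\Q^\top&0&U\end{pmatrix},
\qquad
\begin{aligned}
P&=\sigma_W^2\langle a_ja_j^\top\rangle+\sigma_b^2\mathbf 1\mathbf 1^\top,\\
Q&=\sigma_W^2\langle a_jv_j^\top\rangle,\\
U&=\sigma_W^2\langle v_jv_j^\top\rangle.
\end{aligned}
\]
Each entry of these averages has the form $\langle F(z^l_j)\rangle$ with $F$ polynomially bounded. Its conditional variance is at most a polynomial in $\norm{S^l}$ divided by $n_l$, so it tends to $0$ in probability. Its conditional mean is $\E_ZF((S^l)^{1/2}Z)$, where $Z\sim\N(0,I)$. This tends in probability to $\E F((\bar S^l)^{1/2}Z)$, by dominated convergence along subsequences on which \eqref{eq:claim} holds almost surely.\footnote{Break points of $\phi$ do not affect this step. If $\K^l(x,x)>0$, the limiting $h(x)$ almost surely avoids them. If $\K^l(x,x)=0$, then $h^l(x)=0$ at every width, so the factor $\phi'(h(x))$ equals $\phi'(0)$ both before and in the limit. To see that $h^l(x)=0$, note that $\K^l(x,x)=0$ forces $\sigma_b=0$. For $l=1$ it also forces $x=0$. For $l>1$ it forces either $\phi\equiv0$ or $\K^{l-1}(x,x)=\phi(0)=0$, and induction applies.}
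By Chebyshev's inequality, each average therefore converges in probability to its expectation under $(h,\tilde h,\delta)\sim\N(0,\bar S^l)$.

Under this law, $\tilde h+\delta$ is centred, has covariance $\K^l+\Delta^l$, and is independent of $h$. Hence $Q\pto0$, and \eqref{eq:kernels} gives $P\pto\K^{l+1}$ and $U\pto\Delta^{l+1}$. This proves \eqref{eq:claim}.

Finally, $(z^{L+1}_i)_{i\le C}$ has the law of $((S^{L+1})^{1/2}Z_i)_{i\le C}$, where the $Z_i$ are i.i.d.\ $\N(0,I)$ and independent of $S^{L+1}$. By \eqref{eq:claim}, $h^{L+1}$, $\tilde h^{L+1}$ and $\delta^{L+1}$ converge jointly to independent centred GPs with kernels $\K$, $\K$ and $\Theta^{\le L}$. The proposition follows from \eqref{eq:outputs}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ntk}}\label{app:ntk}
\begin{proof}
Fix a finite input set $\mathcal Z$ and a vector $u$. Put $V=u^\top\hat\Theta_{\mathcal Z\mathcal Z}u$, $\bar V=u^\top\Theta_{\mathcal Z\mathcal Z}u$ and $G=u^\top\nabla_\theta f(\mathcal Z,\theta_0)\tilde\theta$. Given $\theta_0$ we have $G\sim\N(0,V)$. The last paragraph of the previous proof and \eqref{eq:outputs} give $G\dto\N(0,\bar V)$. So for $s>0$,
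\[
\E e^{-sV}=\E\cos(\sqrt{2s}\,G)\longrightarrow e^{-s\bar V}.
\]
Taking $s=1$ and $s=2$ shows that $\E(e^{-V}-e^{-\bar V})^2\to0$. Thus $V\pto\bar V$, and polarisation in $u$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cov}}\label{app:cov}
\begin{proof}
Let $g\sim\GP(0,\K)$, $g'\sim\GP(0,\Theta^{\le L})$ and $\xi$ be independent, so that $g+g'\sim\GP(0,\Theta)$. With $y=g(\X)+\sigma\xi$,
\begin{align*}
e(g+g',A_\Theta)&=e(g,A_\Theta)+\big(g'(\X')-A_\Theta g'(\X)\big),\\
e(g,A_\Theta)&=e(g,A_\K)+(A_\K-A_\Theta)y .
\end{align*}
The two summands are uncorrelated in the first line by independence, and in the second by \eqref{eq:orth}. Taking covariances gives $\Sigma(\Theta,A_\Theta)\succeq\Sigma(\K,A_\Theta)\succeq\Sigma(\K,A_\K)$.
\end{proof}

\section{Alternative architectures and parameterisations}\label{app:other}
The proof in \cite{he} applies to any architecture for which one already knows that
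\begin{equation}\label{eq:inputs}
f_0\dto\GP(0,\K)\qquad\text{and}\qquad\hat\Theta^{\le L}\pto\Theta^{\le L},
\end{equation}
where $\hat\Theta^{\le L}$ is the contribution of the hidden layers to $\hat\Theta$. We lose none of this generality. On a finite input set, $(f_0,\delta)$ has the law of $(f_0,(\hat\Theta^{\le L})^{1/2}Z)$ with $Z\sim\N(0,I)$ independent of $\theta_0$. So \eqref{eq:inputs} gives Proposition~\ref{prop:init} by Slutsky's theorem. Conversely, Proposition~\ref{prop:init} gives \eqref{eq:inputs}, by the argument of Appendix~\ref{app:ntk} with $G=u^\top\delta(\mathcal Z)$. Corollary~\ref{cor:post} needs only Proposition~\ref{prop:init} and $\hat\Theta\pto\Theta$, and Proposition~\ref{prop:cov} holds for any kernels $\Theta\succeq\K\succeq0$.

The standard parameterisation moves the factors $\sigma_W/\sqrt{n_{l-1}}$ and $\sigma_b$ into $\theta_0$ and $\tilde\theta$. This leaves every quantity in \eqref{eq:outputs} unchanged, so Proposition~\ref{prop:init} holds there too.

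\section{From the linearised network to the network itself}\label{app:lazy}
This appendix proves the step that \cite{he} takes from \cite{lee2019}, allowing for the regulariser and for the dependence of $\delta$ on $\theta_0$. We claim no novelty for it. Closely related statements are in \cite{lee2019,calvo2025}, and the use of the sup norm below follows \cite{liu}. We use the standard fact that an $n\times n$ matrix of i.i.d.\ $\N(0,1)$ entries has operator norm $O(\sqrt n)$ in probability \cite[Theorem 4.4.5]{vershynin}.

\begin{lemma}\label{lem:lazy}
Let $n_1=\dots=n_L=n\to\infty$, let $\phi'$ be bounded and Lipschitz, and put $M=\Theta_{\X\X}+\sigma^2I$. Under gradient flow on \eqref{eq:loss},
\[
\sup_{0\le t<T}\big\lVert\tilde f_t(\X')-\tilde f_0(\X')-A_\Theta(I-e^{-tM})(\Y'-\tilde f_0(\X))\big\rVert\pto0
\]
for every finite $T>0$, and also for $T=\infty$ if $M$ is invertible. The same holds with $\delta$ omitted.
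\end{lemma}

Note that $A_\Theta e^{-tM}\to0$ as $t\to\infty$. So for invertible $M$, all limit points of $\tilde f_t(\X')$ as $t\to\infty$ lie within $o(1)$ of \eqref{eq:trained}, in probability, and Corollary~\ref{cor:post} holds for $\tilde f_\infty$. For singular $M$ the same Gaussian law is obtained by letting $n\to\infty$ first and $t\to\infty$ second.

\begin{proof}
All $O(\cdot)$ and $o(\cdot)$ bounds are in probability, and matrix norms are operator norms.

\emph{Step 1: the Jacobian is nearly constant on each ball $\norm{\theta-\theta_0}\le R$.}
Fix an input and an output coordinate $i$. Let $D$ denote the change in a quantity from $\theta_0$ to $\theta$. The bounds in this step are uniform over the ball. Put $H^l=\sigma_WW^l/\sqrt n$ for $l\ge2$, so that $\norm{H^l}=O(1)$ and $\norm{DH^l}=O(n^{-1/2})$. By \eqref{eq:claim}, $\norm{a^l(\theta_0)}=O(\sqrt n)$. We have $\norm{Dh^1}=O(1)$ and
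\[
Dh^{l+1}=H^{l+1}(\theta)\,Da^l+(DH^{l+1})\,a^l(\theta_0)+\sigma_bDb^{l+1},
\]
so $\norm{Dh^l}$ and $\norm{Da^l}$ are $O(1)$ by induction.

Let $p^l$ and $q^l$ be the gradients of the $i$th output with respect to $a^l$ and $h^l$. Then $q^{L+1}$ is a fixed unit vector, $p^l=(H^{l+1})^\top q^{l+1}$ and $q^l=\phi'(h^l)\odot p^l$. All of these have norm $O(1)$. Moreover $p^l(\theta_0)=n^{-1/2}Bu$, where $u\sim\N(0,I)$ is the $i$th row of $W^{L+1}$, and $B$ is independent of $u$ with $\norm B=O(1)$. Thus $\E[\sum_jp^l_j(\theta_0)^4\mid B]\le3\norm B^4/n$, and so $\norm{p^l(\theta_0)}_\infty=O(n^{-1/4})$. Now
\begin{align*}
Dp^l&=H^{l+1}(\theta)^\top Dq^{l+1}+(DH^{l+1})^\top q^{l+1}(\theta_0),\\
Dq^l&=\phi'(h^l(\theta))\odot Dp^l+D[\phi'(h^l)]\odot p^l(\theta_0).
\end{align*}
The last term is $O(n^{-1/4})$ because $\phi'$ is Lipschitz. Downward induction gives $\norm{Dq^l}=O(n^{-1/4})$. The gradient with respect to $\theta$ consists of the blocks $\sigma_bq^l$ and $\sigma_Wq^l(a^{l-1})^\top/\sqrt{n_{l-1}}$, so it also changes by $O(n^{-1/4})$.

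\emph{Step 2: the flow stays in such a ball.}
Put $w_t=\theta_t-\theta_0$, $r_t=\tilde f_t(\X)-\Y'$ and $J_t=\nabla_\theta f(\X,\theta_t)$. The flow is $\dot w_t=-J_t^\top r_t-\sigma^2w_t$, and its right side is locally Lipschitz in $w_t$. We integrate it and define a companion vector $c_t$:
\begin{equation}\label{eq:duhamel}
w_t=-\int_0^te^{-\sigma^2(t-s)}J_s^\top r_s\,ds,\qquad c_t:=-\int_0^te^{-\sigma^2(t-s)}r_s\,ds .
\end{equation}
By Proposition~\ref{prop:init}, $r_0$ is tight, so it suffices to work on the event $\norm{r_0}\le\rho$ for fixed $\rho>0$. There are three cases. Let $\tau=T$ if $T<\infty$, let $\tau=\sigma^{-2}$ if $T=\infty$ and $\sigma>0$, and let $\tau=2/\lambda_{\min}(\Theta_{\X\X})$ otherwise. Put $\beta=1+\norm{\Theta_{\X\X}}^{1/2}$ and $R=2\beta\rho\tau$.

By Step 1 and Lemma~\ref{lem:ntk}, with probability tending to one, the Jacobian $J$ on $\X$ satisfies $\norm J\le\beta$ throughout the ball of radius $R$, and in the third case also $JJ^\top\succeq\tau^{-1}I$. Since \eqref{eq:loss} does not increase along the flow, $\norm{r_s}\le\rho$. In the third case, $\dot r_s=-J_sJ_s^\top r_s$ improves this to $\norm{r_s}\le\rho e^{-s/\tau}$ while the flow is in the ball. In every case, for $t<T$ up to the first exit from the ball,
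\begin{equation}\label{eq:bound}
\int_0^te^{-\sigma^2(t-s)}\norm{r_s}\,ds\le\rho\tau,\qquad\text{and hence}\qquad\norm{w_t}\le R/2 .
\end{equation}
So the flow exists and remains in the ball for all $t<T$.

\emph{Step 3: solving the flow.}
The errors in this step are uniform in $t<T$. By Step 1, \eqref{eq:duhamel} and \eqref{eq:bound}, we have $w_t=J_0^\top c_t+o(1)$ and $\norm{c_t}\le\rho\tau$. Step 1 and Lemma~\ref{lem:ntk} then give, for $\mathcal Z=\X$ and $\mathcal Z=\X'$,
\[
\tilde f_t(\mathcal Z)-\tilde f_0(\mathcal Z)=\nabla_\theta f(\mathcal Z,\theta_0)w_t+o(1)=\Theta_{\mathcal Z\X}c_t+o(1).
\]
With $\mathcal Z=\X$ this yields $\dot c_t=-r_t-\sigma^2c_t=-r_0-Mc_t+o(1)$. Since $\int_0^T\norm{e^{-sM}}\,ds<\infty$, it follows that $c_t=-\int_0^te^{-sM}r_0\,ds+o(1)$. The lemma follows on taking $\mathcal Z=\X'$ and using $\Theta_{\X'\X}=A_\Theta M$ from \eqref{eq:orth}. The offset entered only through the tightness of $r_0$, so the proof also applies without it.
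\end{proof}

\end{document}
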